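# Learning Exact Cascaded Influence under Partial Monitoring: Two, Three and Four Paths

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Ma and Tang proposed to learn the indirect influence between two users by monitoring $k$ paths per round in a changing network. Their regret bound concerns one path and an additive substitute for influence. We study the quantity they started from, the exact Independent Cascade probability of activation through the monitored paths. On networks with $m$ edges and a path cover of bounded size, we prove a trichotomy for the number of rounds needed to reach a fixed small normalized regret. It is $O(m)$ for $k\le2$, superpolynomial but subexponential for $k=3$, and $2^{\Theta(m)}$ for every fixed $k\ge4$. Series-parallel networks stay in the first regime for every $k$, and planar networks never reach the third. For the first-order objective of Zhang, Ma and Tang we also find a sharp threshold. On planar networks, regret $\mathrm{poly}(m)\,T^{2/3}$ can be guaranteed exactly when $k$ is at least half the size of the path cover, and the exponent $2/3$ cannot be lowered.**

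## I. Introduction

A user of a social network can affect people she never interacts with, because her behavior cascades through intermediate users. In the Independent Cascade (IC) model [16], this indirect influence is the probability that activating one user activates the other. Zhang, Ma and Tang [23] asked how to learn it when edge strengths change over time and only $k$ paths can be observed in each round.

They simplify the IC probability three times. Paths are treated as independent, only the first-order sum of path probabilities is kept, and the product along a path is replaced by an additive gain. For that gain and $k=1$, they prove $O(\sqrt T)$ regret with a constant governed by the size of a path cover. This paper asks whether a small path cover makes the *exact* influence learnable.

**Challenges and the Solution.** A path cover reveals the marginal behavior of every edge. When weights vary jointly over time, influence also depends on correlations among arbitrarily many edges, which the learner almost never sees together. We construct a random path on which each edge appears for a local reason. We then discard observations at several rates and extrapolate to the case where nothing is missing. This works whenever a failed cascade has a short explanation. Three paths can form a ladder, in which failures have only long explanations. Four paths can compute a parity.

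**Contribution.** Table I states the main result.

*Table I. Worst-case rounds needed to learn exact influence, for fixed $k$, a fixed bound $\kappa\ge9k$ on the cover size, and fixed accuracy $\varepsilon\le1/(16k)$. "Intermediate" means at least $m^{\Omega(\log m)}$ and at most $2^{\tilde O(\sqrt m)}$.*

| Networks | $k\le 2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|
| Series-parallel | $O(m)$ | $O(m)$ | $O(m)$ |
| Planar | $O(m)$ | intermediate | intermediate |
| All | $O(m)$ | intermediate | $2^{\Theta(m)}$ |

- We give an algorithm, X-EXP3, that attains the linear and subexponential upper bounds (Theorems 2 and 5).
- We prove the superpolynomial and exponential lower bounds for every learner, regardless of computing power (Theorem 8).
- For the first-order objective, which is Problem 1 of [23], we prove the $T^{2/3}$ threshold (Theorems 7 and 10). In particular, $\mathrm{poly}(m)\sqrt T$ regret is impossible even when two paths cover the network.

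All results concern the number of rounds. X-EXP3 does not run in polynomial time.

**Organization.** Section II defines the problem. Sections III and IV give the upper and lower bounds. Section V discusses earlier work, Section VI concludes, and the Appendix proves the technical lemmas.

## II. Problem Formulation

### A. Cascaded Influence

**Definition 1. *Influence Network.*** A network is a finite directed acyclic graph $G=(V,E)$ with a source $u$ and a target $v\neq u$, in which every vertex and edge lies on a $u$–$v$ path. Parallel edges are allowed. Let $m=|E|$, and let $N\le2^m$ be the number of $u$–$v$ paths. The *cover number* $\kappa$ is the least number of these paths that together contain every edge.

Unless endpoints are specified, "path" means a $u$–$v$ path. We write $x\preceq x'$ if $x'$ is reachable from $x$, allowing $x=x'$. A network is *planar* if it remains planar after adding a return edge from $v$ to $u$. It is *series-parallel* if it is built from single edges by series and parallel composition.

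**Definition 2. *Exact Cascaded Influence.*** Given $w\in[0,1]^E$, let each edge $e$ be open independently with probability $w_e$, and blocked otherwise. For a set $Q$ of paths with union $H_Q$, the exact and first-order influences are

$$I(Q;w)=\Pr[H_Q\text{ contains an open path}],\qquad S(Q;w)=\frac1{|Q|}\sum_{p\in Q}\prod_{e\in p}w_e .$$

A *cut* of $H_Q$ is a set of edges meeting all its paths. A *minimal* cut is minimal under inclusion.

### B. Partial Monitoring Setting

**Problem 1.** The learner knows $G$, $T$ and $k\le N$. Weights $w_1,\dots,w_T\in[0,1]^E$ are fixed in advance and are otherwise arbitrary. In round $t$ the learner chooses a set $\mathcal D_t$ of $k$ paths and observes $w_t$ on their edges. For the gain $g=I$ or $g=S$, the regret is

$$R_T=\max_{|Q|=k}\sum_{t=1}^Tg(Q;w_t)-\mathbb E\sum_{t=1}^Tg(\mathcal D_t;w_t).$$

Let $R_T^*$ be the minimax regret. The *horizon* $T_\varepsilon$ is the least $T_0\ge 1$ such that $R^*_T\le\varepsilon T$ for all $T\ge T_0$. The gain is $I$ unless stated otherwise.

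Running EXP3 [2] with one arm for each distinct union $H_Q$ gives $R_T=O(\sqrt{m2^mT})$. Hence $T_\varepsilon\le2^{O(m)}$ for fixed $\varepsilon$.

## III. The Proposed Algorithms

### A. Exploration-Exploitation Strategy

**Exploration Rules.** An *$(L,\varepsilon)$-rule*, with $L\ge1$, monitors a random set of at most $k$ paths. From what it sees, it outputs an estimate $\hat g(Q)$ for every $k$-set $Q$. We require, for every $w$ and $Q$,

$$|\hat g(Q)|\le L,\qquad|\mathbb E\hat g(Q)-g(Q;w)|\le\varepsilon .$$

Algorithm 1 combines such a rule with exponential weights, as in label-efficient prediction [7].

```
Algorithm 1: X-EXP3
Input: an (L, ε)-rule;  γ = (L² k ln N / T)^(1/3);  η = γ²/L²
for t = 1, ..., T:
    q_t(Q) ∝ exp(η Σ_{s<t} g'_s(Q)) for every k-set Q
    with probability γ:
        run the rule, adding arbitrary paths to reach k
        g'_t(Q) ← ĝ(Q)/γ for every Q
    otherwise:
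        draw D_t from q_t and set g'_t ← 0
```

**Lemma 1.** *Given an $(L,\varepsilon)$-rule, one can guarantee $R_T\le T(2\varepsilon+3\gamma)$, where $\gamma=(L^2k\ln N/T)^{1/3}$.*

*Proof.* The claim is trivial if $N=1$ or $\gamma>1$. Otherwise $|\eta g'_t|\le1$. The usual potential argument, with $e^x\le1+x+x^2$, gives for each $Q$

$$\sum_t g'_t(Q)-\sum_t\langle q_t,g'_t\rangle\le\frac{k\ln N}\eta+\eta\sum_t\langle q_t,g_t'^2\rangle .$$

The right side has expectation at most $k\ln N/\eta+\eta TL^2/\gamma=2\gamma T$. The bias adds $2\varepsilon T$, and the exploration rounds add $\gamma T$. □

**Local Probes.** A *probe* is a random path determined by finitely many independent, non-constant bits $\xi=(\xi_i)$. It is *$h$-local* if every path $y$ has a bit string $\xi^y$ and index sets $J(e)$, $e\in y$, with the following property. The event that $\xi$ agrees with $\xi^y$ on $J(e)$ has probability at least $e^{-h}$, and it forces $e$ onto the probe.

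### B. Theoretical Analysis on Regret Bound

**Theorem 2.** *Let $G$ have cover number $\kappa\ge2$. Suppose that no union of $k$ paths has a minimal cut with more than $b$ edges. Then*

$$R^*_T\le5T\left(\frac{k\ln N}{T}\right)^{c},\qquad c=\exp(-O(b\log^2\kappa)).$$

*In particular, $T_\varepsilon\le\lceil km(5/\varepsilon)^{1/c}\rceil$. The hypothesis holds with $b=k$ if $k\le2$ or if $G$ is series-parallel.*

The proof uses two lemmas from the Appendix.

**Lemma 3.** *A network covered by $j$ paths has an $h(j)$-local probe, where $h(j)=\lfloor\log_2j\rfloor\ln(28j^3)$.*

**Lemma 4.** *Let the monitored paths be determined by finitely many independent non-constant bits $\xi$. Fix a set $Q$ of paths, a string $\xi^*$ and $h\ge1$. Suppose each edge $e$ of $H_Q$ has an index set $J(e)$ such that:*

1. *$e$ is monitored whenever $\xi$ agrees with $\xi^*$ on $J(e)$;*
2. *for every minimal cut $K$ of $H_Q$, agreement on $J(K)=\bigcup_{e\in K}J(e)$ has probability at least $e^{-h}$.*

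*Then, for $0<\varepsilon\le1/2$, the learner can estimate $I(Q;w)$ with bias at most $\varepsilon$ by a quantity of absolute value at most $\varepsilon^{-\exp(9h)}$.*

*Proof of Theorem 2.* Monitor $k$ independent copies of the probe in Lemma 3. For $Q=\{p_1,\dots,p_k\}$, let $\xi^*$ equal $\xi^{p_i}$ on the bits of copy $i$. Assign each edge $e$ of $H_Q$ to one path $p_i$ containing it, and take $J(e)$ from copy $i$.

Lemma 4 applies with $h=b\,h(\kappa)$. It gives an $(\varepsilon^{-A},\varepsilon)$-rule with $A=\exp(9b\,h(\kappa))$. Put $c=1/(2A+3)$ and $\varepsilon=(k\ln N/T)^c$. If $\varepsilon>1/2$, the bound is trivial. Otherwise $\gamma=\varepsilon$, and Lemma 1 gives the bound.

For series-parallel networks, $b=k$ follows by induction on the composition. In a series composition, a minimal cut lies in one factor. In a parallel composition, both the paths and the cut split between the factors. Finally, any union of two paths is series-parallel, because the paths visit their common vertices in the same order. □

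Without small cuts, planarity still prevents exponential hardness.

**Theorem 5.** *Fix $k$ and $\varepsilon$. If $k\le3$ or $G$ is planar, then $T_\varepsilon\le\exp(O(\sqrt m\log^{C}m))$, where $C$ depends only on $k$. No bound on $\kappa$ is needed.*

Call a list of paths *ordered* if, at every vertex, the indices of the paths through it form an interval. The next lemma is also proved in the Appendix.

**Lemma 6.** *(a) If $k\le3$ or $G$ is planar, every union of $k$ paths is the union of an ordered list of $k$ paths.*

*(b) A planar network with $\kappa\le2k$ is a union of subnetworks $G_1,\dots,G_k$, each a union of two paths, such that for every path $y$ the edges of $y\cap G_i$ lie on one path of $G_i$.*

*Proof of Theorem 5.* We use three published results.

- A language recognized by a finite monoid in which the powers of every element are eventually constant is star-free [22].
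- Every star-free language has a bounded-error quantum algorithm making $O(\sqrt n\log^{O(1)}n)$ queries on words of length $n$, with constants depending on the language [1].
- The acceptance probability of a $d$-query quantum algorithm on Boolean inputs is a multilinear polynomial of degree at most $2d$ [5].

Let $\mathcal M$ be the set of relations on $\{1,\dots,k\}$ with this property: if $i\to j'$ and $i'\to j$, where $i<i'$ and $j<j'$, then $i\to j$ and $i'\to j'$.

The set $\mathcal M$ is closed under composition. Indeed, suppose $i\to a\to j'$ and $i'\to a'\to j$. If $a=a'$, the conclusion is immediate. If $a>a'$, apply the property to the first relation. If $a<a'$, apply it to the second.

In a relation of $\mathcal M$, the least vertex of any cycle has a loop. Thus, for $n\ge2k$, a walk of length $n$ joins $i$ to $j$ exactly when some walk from $i$ to $j$ visits a looped vertex. Powers are therefore eventually constant, and the words over $\mathcal M$ with nonempty product form a star-free language.

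Write $H_Q$ as the union of an ordered list. We encode its edge states as a word by scanning its vertices in topological order.

- For a vertex, write the relation that joins all indices of paths through it and fixes the other indices.
- Then write one letter for each outgoing edge. This is the identity, with the indices of the paths using that edge removed if the edge is blocked.

These letters belong to $\mathcal M$ because the list is ordered. There are at most $2m+1$ of them, and each depends on at most one edge state. Their product is nonempty exactly when $H_Q$ has an open path.

After error reduction, the cited results give a multilinear polynomial of degree at most $d=O(\sqrt m\log^{O(1)}m)$. On Boolean inputs it takes values in $[0,1]$ and is within $\varepsilon/5$ of $I(Q;\cdot)$. By multilinearity, the same error bound holds on $[0,1]^E$. Expand it as

$$\sum_{F\subseteq H_Q,\ |F|\le d}c_{Q,F}\prod_{e\in F}(2w_e-1),\qquad|c_{Q,F}|\le1,$$

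and set $c_{Q,F}=0$ for all other $F$.

There are $L\le(m+1)^d$ sets of at most $d$ edges that can be covered by $k$ paths. Choose one such $F$ uniformly, monitor it, and output $Lc_{Q,F}\prod_{e\in F}(2w_e-1)$. This is an $(L,\varepsilon/5)$-rule. Lemma 1 gives $T_\varepsilon\le\lceil L^2km(5/\varepsilon)^3\rceil$. □

### C. The First-Order Relaxation

**Theorem 7.** *For the gain $S$, every planar network with $\kappa\le2k$ satisfies $R^*_T\le3(k\ln N)^{1/3}T^{2/3}$.*

*Proof.* Take the subnetworks of Lemma 6(b). The common vertices of its two paths divide $G_i$ into stages, each with two possibly identical sides. Monitor one path in each $G_i$, choosing all sides by independent fair coins.

Fix a path $y$ and assign each of its edges to one $G_i$ containing that edge. This divides $y$ into groups lying in distinct stages. By Lemma 6(b), we can prescribe for each group one side of its stage that contains it.

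For a group whose weights have product $x$, form the factor $2x-1$ if its prescribed side was chosen, and $1$ otherwise. This factor is observable, lies in $[-1,1]$ and has mean $x$. The factors are independent, so their product is an unbiased estimate of $\prod_{e\in y}w_e$. Averaging over $y\in Q$ gives a $(1,0)$-rule, and Lemma 1 applies. □

## IV. Lower Bounds

### A. Exact Influence

**Theorem 8.** *Fix $k$ and $\varepsilon\le1/(16k)$, and let $m$ be large.*

*(a) If $k\ge3$, some planar network with at most $m$ edges and $\kappa\le3k$ has $T_\varepsilon\ge m^{\Omega(\log m)}$.*

*(b) If $k\ge4$, some network with at most $m$ edges and $\kappa\le9k$ has $T_\varepsilon\ge2^{\Omega(m)}$.*

Both parts use the following reduction.

**Lemma 9.** *Let $1\le k_0\le k$. Suppose a network $G_0$ has a weight distribution $P_0$ and a finite family $(P_y)$ such that:*

1. *under $P_y$, some set of $k_0$ paths has influence $1$ almost surely;*
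2. *under $P_0$, every set of at most $k_0$ paths has mean influence at most $7/8$;*
3. *for every union $O$ of at most $k$ paths, the total variation distance between the laws of the weights on $O$ under $P_y$ and $P_0$ is at most $\delta$ on average over $y$.*

*Add $k-k_0$ direct edges from $u$ to $v$. Then the resulting network has $T_\varepsilon\ge1/(32k\delta)$ for $\varepsilon\le1/(16k)$.*

*Proof.* In each round, independently choose one of $k-k_0+1$ equally likely options. Either one particular direct edge gets weight $1$, or $G_0$ gets weights from the chosen distribution. All other weights are $0$.

With $P_y$, some fixed $k$-set always gains $1$. With $P_0$, each $k$-set either omits a direct edge or has at most $k_0$ paths in $G_0$. Its mean gain is therefore at most $1-1/(8k)$.

Couple the two runs of a learner until their observations first differ. The run with $P_0$ does not depend on $y$, so the probability of a difference is at most $T\delta$ on average over $y$. The learner's gain is a function of its observations. Hence some $y$ gives expected regret at least $T(1/(8k)-T\delta)$, and so does some fixed weight sequence. This exceeds $\varepsilon T$ whenever $T\le1/(32k\delta)$. □

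*Proof of Theorem 8(a).* Let $n\ge10$, $W=n2^n$ and $p=(1-2^{-n})^{2^n}\in[1/4,1/2]$.

A *rung* is a series of $n$ bundles, each of $2k$ parallel edges. A *ladder* consists of:

- an upper rail $a_1\to\dots\to a_W$ and a lower rail $b_1\to\dots\to b_W$;
- a rung from $a_j$ to $b_j$ for each $j$;
- connectors $b_j\to a_{j+1}$ for $j<W$.

Its terminals are $a_1$ and $b_W$. Let $G_0$ be a series of $M=\lceil p^{-n}\rceil\le4^n$ ladders. It is planar and has $O(kn^28^n)$ edges. It is covered by two paths along the rails and $2k$ zigzag paths.

Under $P_0$, rails have weight $1$, connectors have weight $0$, and bundle edges have independent fair weights in $\{0,1\}$. Let $y$ select one edge from every bundle. Divide the rungs of each ladder into $n$ groups of size $2^n$. For a group $g$, let $A_g$ be the event that each of its rungs has a selected edge of weight $0$. Then $P_0(A_g)=p$. Define

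$$U_g=\frac{\mathbf 1_{A_g}-p}{1-p},\qquad\frac{dP_y}{dP_0}=\prod_{\text{ladders}}\Big(1-\prod_{g\text{ in the ladder}}U_g\Big).$$

The $U_g$ are independent, have mean zero and lie in $[-1,1]$, so this is a density. We check Lemma 9 with $k_0=3$.

*Condition 1.* Three paths cover the rails and all selected edges. The density vanishes if all the events $A_g$ of some ladder occur. So these paths have influence $1$ under $P_y$.

*Condition 2.* Fix a union $H$ of at most three paths, and fix a ladder. Call rung $j$ useful if $H$ contains the upper rail up to $a_j$ and the lower rail from $b_j$ on. An open route must cross a useful rung.

Suppose rung $j$ is useful and is neither the first nor the last useful rung. Then $H$ contains $a_ja_{j+1}$ and $b_{j-1}b_j$. No path contains both of these edges, or either of them together with an edge of rung $j$. So $H$ has at most one edge in each bundle of this rung, and the rung transmits with probability at most $2^{-n}$.

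The first and last useful rungs each transmit with probability at most $(7/8)^n$. The ladder therefore fails with probability at least $p^n(1-(7/8)^n)^2\ge p^n/2$. The mean influence is at most $(1-p^n/2)^M\le e^{-1/2}<7/8$.

*Condition 3.* Fix $O$ and choose $y$ uniformly. The selected edges lie in $O$ independently, each with probability at most $1/2$. Let $w,w'$ be two samples of $P_0$ that agree on $O$ and are independent elsewhere.

A selected edge has weight $1$ in both samples with probability at most $3/8$. So a rung is blocked along $y$ in both with probability at most $(1-2^{-n})^2+(3/8)^n$. Taking the product over a group, $A_g$ occurs in both with probability at most $p^2+(3/4)^n$. It follows that

$$\mathbb E_y\mathbb E_0\big[\mathbb E_0[U_g\mid w_O]^2\big]\le4(3/4)^n .$$

The likelihood ratio on $O$ is obtained from the density by replacing each $U_g$ with $\mathbb E_0[U_g\mid w_O]$. By independence across groups, the average $\chi^2$-divergence is at most

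$$\big(1+4^n(3/4)^{n^2}\big)^M-1=e^{-\Omega(n^2)}.$$

Total variation is at most the square root of this divergence, so $\delta=e^{-\Omega(n^2)}$. Take $n=\Theta(\log m)$. □

*Proof of Theorem 8(b).* Let $G_0$ have vertices $(i,a)$ for $0\le i\le n$ and $a\in\{0,1\}$. For each *type* $(a,a')$ and *label* $j\in\{1,\dots,2k\}$, layer $i$ has an edge from $(i-1,a)$ to $(i,a')$. Four end edges join $u$ to both vertices $(0,a)$ and both vertices $(n,a)$ to $v$. There are $8kn+4$ edges, covered by $8k$ paths.

The law $P_0$ is an equal mixture of two kinds of round. Weights not mentioned are $0$.

- *Route round.* Draw uniform bits $a_0,\dots,a_n$. Give weight $1$ to the end edges and to all edges of type $(a_{i-1},a_i)$ in layer $i$.
- *Parity round.* Draw uniform bits $\sigma_{ij}$. In layer $i$, give weight $1$ to the edge of type $(a,a')$ and label $j$ if $a\oplus a'=\sigma_{ij}$. Give weight $1$ to the end edges at $(0,0)$ and $(n,0)$.

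For $y\in\{1,\dots,2k\}^n$, define $P_y$ in the same way, but condition parity rounds on $\bigoplus_i\sigma_{iy_i}=0$. We check Lemma 9 with $k_0=4$.

*Condition 1.* Four paths cover the end edges and the edges labelled $y_i$ in each layer $i$. Under $P_y$ they succeed in both kinds of round.

*Condition 2.* If a union of at most four paths lacks a type in some layer, it fails a route round with probability at least $1/4$. Otherwise it has exactly one edge of each type in each layer. It then has $2^{n-1}$ routes from $(0,0)$ to $(n,0)$, each open with probability $2^{-n}$ in a parity round. It fails such a round with probability at least $1/2$. In both cases its mean influence is at most $7/8$.

*Condition 3.* The two laws agree on $O$ unless $O$ contains an edge labelled $y_i$ in every layer $i$. This holds for at most a fraction $2^{-n}$ of the $y$.

Thus $\delta=2^{-n}$, and we take $n=\Theta(m)$. □

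### B. First-Order Influence

Put $\alpha(\rho)=2/3$ for $\rho\le2$, and

$$\alpha(\rho)=\frac{\ln(\rho-1)}{\ln\big(2(\rho-1)^2/\rho\big)}\qquad\text{for }\rho>2 .$$

For $\rho>2$ we have $\alpha(\rho)>2/3$, since this is equivalent to $\rho^2>4(\rho-1)$. Also $\alpha(\rho)\to1$ as $\rho\to\infty$.

**Theorem 10.** *Fix $\kappa\ge2$ and $k\ge1$, and use the gain $S$. For infinitely many $T$, some series-parallel network with $O(\log^2T)$ edges and cover number at most $\kappa$ has $R_T^*\ge T^{\alpha(\kappa/k)-o(1)}$.*

*Proof.* Let $\rho=\kappa/k$, let $n$ be large, and put $r=\lceil n/\sqrt{\ln n}\rceil$.

- If $\rho>2$, set $n'=n$, $\theta=1/2$ and $\beta=1/(\rho-1)$.
- If $\rho\le2$, set $n'=0$, $\theta=2^{-n}$ and $\beta=1$.

Put $p=(1+\beta)/2$ and $\delta=1/(4rn)$.

**Network.** Join the following in series:

- $r$ *locks*, each a series of $n$ pairs of parallel edges, where each pair has a *gate* and a *bypass*;
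- $n'$ *wide bundles* of $\kappa$ parallel edges;
- $\lceil\log_2k\rceil$ dummy pairs whose weights are always $1$.

A path is *good* if it uses exactly one gate in each lock, and *bad* otherwise. A round is bad if some chosen path is bad. The secret $y$ selects one gate in each lock and one edge in each wide bundle.

**Weights.** Rounds are independent. With probability $1-\delta$, choose one of the $rn$ lock pairs uniformly. Give weight $0$ to its bypass and to the other gates of its lock, and weight $1$ to everything else.

With probability $\delta$, draw the weights from a signal law. Under the null signal law $P_0$, they are independent and in $\{0,1\}$, with mean $1$ on bypasses, $1/2$ on gates and $p$ on wide edges. The planted signal law $P_y$ has density $1+\theta\chi_y$ with respect to $P_0$, where $\chi_y=\prod_{e\in y}(2w_e-1)$. The gates make $\mathbb E_0\chi_y=0$.

In the planted model, a good path $x$ has mean influence

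$$\frac{1-\delta}n+\delta p^{n'}2^{-r}\big(1+\theta\,\mathbb E_0[\chi_y\mid x\text{ is open}]\big).$$

A bad path has mean influence at most $(1-\delta)(1/n-4\delta)+\delta\le(1-\delta)/n-\delta$. So the paths containing $y$ are optimal, and there are at least $k$ of them. A bad path has gap at least $\delta$. A good path that misses a gate of $y$ has gap $\Delta=\delta\theta p^{n'}2^{-r}\le\delta$.

**Information.** Let $O$ be a union of $k$ paths. The quantity $|\mathbb E_0[\chi_y\mid w_O]|$ is zero unless $O$ contains all gates of $y$. Otherwise it is $\beta^j$, where $j$ counts the wide edges of $y$ outside $O$.

Use convexity and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. The one-round divergence $\mathrm{KL}(\text{null}\,\|\,\text{planted})$ is then at most $\theta^2$ times the square of this quantity. On averaging over $y$, each wide bundle contributes a factor of at most

$$1/\rho+(1-1/\rho)\beta^2=\beta .$$

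So the average divergence is at most $\theta^2\beta^{n'}$ in any round. It is at most $(k/n)^r$ in a round that is not bad.

**Regret.** Let $U=\lfloor1/(8\theta^2\beta^{n'})\rfloor$ and $T=\lceil\delta U/\Delta\rceil$. Call a round successful if it is not bad and some chosen path has all gates of $y$. Let $\mathcal E_y$ be the event that at most $U$ rounds are bad and at least $T/2$ are successful.

To bound the probability of $\mathcal E_y$, we may replace all bad choices after the first $U$ by good ones, since this can only enlarge the event. By the chain rule, the average divergence of the whole run is then at most

$$U\theta^2\beta^{n'}+T(k/n)^r\le1/8+o(1),$$

because $\ln T=O(n)$. By Markov's inequality, the average null probability of $\mathcal E_y$ is at most $2kn^{-r}$. Pinsker's inequality now gives a $y$ for which $\mathcal E_y$ has planted probability at most $1/2$.

Outside $\mathcal E_y$, the gaps of the chosen paths sum to at least $\min(\delta U,\Delta T/2)\ge\delta U/2$. Hence $R^*_T\ge\delta U/(4k)$.

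For $\rho\le2$, we have $\delta U=4^{n+o(n)}$ and $T=8^{n+o(n)}$. For $\rho>2$, we have $\delta U=\beta^{-n+o(n)}$ and $T=(\beta p)^{-n+o(n)}$. Both give the stated exponent, and $m=O(n^2)$. □

## V. Related Work

**Social Influence.** The monitoring problem comes from [23] and the IC model from [16]. For fixed known weights, choosing a small subnetwork of maximum influence is the most reliable subgraph problem [15]. Combinatorial bandits handle nonlinear rewards that are determined by fixed edge means [9], [18]. Adversarial influence maximization [17] selects seed users rather than paths.

**Multi-armed Bandit.** Exploration by a path cover for additive losses is due to György et al. [14]. Cortes et al. [11] treat count-based non-additive gains, and use EXP3 over paths for arbitrary gains. Chen, Han and Wang [10] show that nonlinear rewards can make every subset behave as a separate arm when only the reward is observed. Our lower bounds share their idea of a hidden optimal subset, but hold when all monitored edges are observed. Explicit parity perturbations also appear in [8]. The rate $T^{2/3}$ for costly information is familiar from partial monitoring [4].

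**Population Recovery.** Estimating a conjunction from independently erased coordinates is lossy population recovery. The factor $2x-1$ in Theorem 7 is the estimator of Dvir et al. [13]. Complex-analytic extrapolation was used for that problem by Moitra and Saks [20] and sharpened in [12], [21]. The transition at erasure rate $1/2$ is due to Polyanskiy, Suresh and Wu [21]. Lemma 4 follows this approach, but its erasures are correlated and its target is connectivity. Theorem 10 must also handle a learner who chooses what to observe.

**Bounded-Width Computation.** Theorem 8(b) uses the standard width-two program for parity, and Theorem 8(a) uses the tribes function [6]. The weakness of planar bounded-width reachability was shown by Barrington et al. [3]. Theorem 5 combines that idea with the star-free algorithm of [1]. The conflict rule in Lemma 3 resembles one step of Luby's algorithm [19].

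## VI. Conclusions

A bounded path cover makes exact cascaded influence learnable in linearly many rounds for one or two monitored paths. Three paths require superpolynomially many rounds, and four require exponentially many. The first-order objective on planar networks has optimal exponent $2/3$ precisely when at least half of a cover can be monitored.

Two quantitative gaps remain. We have not determined the intermediate horizon between $m^{\Omega(\log m)}$ and $2^{\tilde O(\sqrt m)}$. We also do not know the optimal exponent $c$ in Theorem 2.

## VII. Appendix

### Proof of Lemma 3

We use induction on $j$. For $j=1$ the network is one path and no bits are needed. For $j\ge2$, fix $j$ covering paths, called *lanes*. A vertex set is *heavy* if it meets more than $j/2$ lanes.

**Cells.** Scan the vertices in topological order, maintaining disjoint *pending* sets. At a vertex $x$, form the union of $\{x\}$ and all pending sets that contain an in-neighbor of $x$.

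- If the union is not heavy, it replaces those sets as a pending set.
- If it is heavy, remove those sets and declare the union a *cell*. Its *pieces* are $\{x\}$ and the removed sets.

A pending set is connected as an undirected graph, is not heavy, and contains all scanned out-neighbors of its vertices. None remains at the end, since it would contain the heavy set $\{v\}$. So the cells partition $V$, and each is connected and heavy.

The property of out-neighbors also shows that a path meets each cell, and each piece, in a contiguous subpath. Within a cell it visits at most two pieces: one formerly pending set, and then the last vertex.

Call an edge *crossing* if its ends lie in different pieces. An *entry* is either $u$ or the head of a crossing edge. Counting along the lanes, each cell contains at most $2j$ entries and the tails of at most $2j$ crossing edges.

**Blocks.** A *block* is specified by an entry $x$ and a crossing edge $(x',x'')$, where $x\preceq x'$ lie in the same piece. It is the network formed by all $x$–$x'$ paths followed by that edge. It starts at $x$, ends at $x''$, and belongs to the cell of $x$. Each cell has at most $4j^2$ blocks.

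A block is covered by $\lfloor j/2\rfloor$ paths. This is clear if $x=x'$. Otherwise the $x$–$x'$ paths lie in a piece that is not heavy, and the part of any lane in their union extends to an $x$–$x'$ path.

Say that $B$ *precedes* $B'$ if the end of $B$ reaches the start of $B'$. This is a strict partial order. Since $\{v\}$ is a piece, every path ends with a crossing edge. Cutting a path after each crossing edge therefore divides it into a chain of blocks.

**Rivals.** For a cell $C$, let $C^+$ be the subgraph consisting of $C$, all edges with tail in $C$, and their heads. These subgraphs are connected and edge-disjoint.

Let $W$ be a vertex set closed under reachability. Say that $C$ *straddles* $W$ if $C^+$ has vertices both inside and outside $W$. Then $C^+$ contains an edge entering $W$. Each lane enters $W$ at most once, so at most $j$ cells straddle $W$.

For a block $B$ in cell $C$, define two such sets:

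- $W_1(B)$ consists of the vertices reachable from $C^+$;
- $W_2(B)$ consists of the vertices that cannot reach the start of $B$.

A *rival* of $B$ is another block that is incomparable with $B$ and belongs either to $C$ or to a cell straddling $W_1(B)$ or $W_2(B)$. There are fewer than $(2j+1)4j^2\le D:=10j^3$ rivals.

We claim that, of any two incomparable blocks $B$ and $B'$, one is a rival of the other. Suppose not. Then their cells $C$ and $C'$ are distinct. Both are heavy, so they share a lane. By symmetry, assume that a vertex of $C$ reaches a vertex of $C'$.

The cell $C'$ meets $W_1(B)$ without straddling it, so it lies inside $W_1(B)$. Thus some vertex of $C^+$ reaches the start of $B'$. Since $C$ does not straddle $W_2(B')$, every vertex of $C^+$ does so, including the end of $B$. Hence $B$ precedes $B'$, a contradiction.

**The Probe.** Mark each block independently with probability $1/D$. Keep a block if it is marked and none of its rivals is marked. By the claim, the kept blocks form a chain. Give every block its own independent recursive probe, and join the probes of the kept blocks into a path by a fixed rule.

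For a path $y$, let $\xi^y$ mark exactly the blocks of $y$, and use the recursive strings inside those blocks. For an edge $e$ in such a block $B$, let $J(e)$ consist of the mark of $B$, the marks of its rivals, and the recursive set for $e$.

No rival of $B$ is a block of $y$. So agreement on $J(e)$ keeps $B$ and puts $e$ on the probe. Its probability is at least

$$D^{-1}(1-1/D)^{D-1}e^{-h(\lfloor j/2\rfloor)}\ge\frac{e^{-h(\lfloor j/2\rfloor)}}{28j^3}\ge e^{-h(j)}.\qquad\square$$

### Proof of Lemma 4

**Clocks.** Put $\lambda_i=-\ln\Pr[\xi_i=\xi_i^*]$. Given $\xi$, draw independent exponential clocks $X_i$ of rate $\lambda_i$, conditioned on $X_i>1$ if $\xi_i=\xi^*_i$ and on $X_i\le1$ otherwise. Unconditionally, the $X_i$ are independent exponentials. Each $J(K)$ has total rate at most $h$.

Call $e$ *trusted at time $\tau$* if no clock in $J(e)$ has rung by time $\tau$. Let $Y(\tau)\in[0,1]$ be the influence of $Q$ after every untrusted edge is given weight $1$. For $\tau\ge1$, trusted edges are monitored, so $Y(\tau)$ is observable. The function $F(\tau)=\mathbb EY(\tau)$ satisfies $F(0)=I(Q;w)$.

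**An Analytic Bound.** Let $\mathcal J$ be a finite family of index sets, each of total rate at most $h$. Let $f_{\mathcal J}(\tau)$ be the probability that each set contains a clock that has rung by time $\tau$. This is a polynomial in the $e^{-\lambda_i\tau}$, so it extends to an entire function.

We show by induction on $|\mathcal J|$ that $|f_{\mathcal J}(z)|\le1$ for $|z|\le(\ln2)/h$. The empty family gives $1$. Otherwise choose a member, say $\{1,\dots,r\}$, and split according to its least index that has rung:

$$f_{\mathcal J}(z)=\sum_{i=1}^re^{-z(\lambda_1+\dots+\lambda_{i-1})}(1-e^{-z\lambda_i})f_{\mathcal J_i}(z).$$

Here $\mathcal J_i$ discards the sets containing $i$ and deletes $1,\dots,i-1$ from the others. The identity holds for real $z\ge0$, and hence everywhere. Each $\mathcal J_i$ has fewer members than $\mathcal J$. Therefore

$$|f_{\mathcal J}(z)|\le\sum_{i=1}^re^{|z|(\lambda_1+\dots+\lambda_{i-1})}(e^{|z|\lambda_i}-1)\le e^{|z|h}-1\le1 .$$

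For real $\tau\ge0$, memorylessness shows that $f_{\mathcal J}(\tau+z)$ is an average of functions $f_{\mathcal J'}(z)$ over subfamilies $\mathcal J'$. So $|f_{\mathcal J}|\le1$ on the set $\Omega$ of complex numbers within distance $(\ln2)/h$ of $[0,\infty)$.

Now draw a set $Z$ of blocked edges according to $w$, independently of the clocks. After untrusted edges are opened, activation succeeds exactly when every minimal cut $K\subseteq Z$ has a rung clock in $J(K)$. Thus $F$ is an average of the functions $f_{\{J(K):K\subseteq Z\}}$. It is entire, and $|F|\le1$ on $\Omega$.

**Extrapolation.** Put $q=e^{-3h}$ and

$$\phi(\zeta)=1+\frac1{3h}\log\big(1-(1-q/2)\zeta\big),\qquad\zeta_*=\frac{1-q}{1-q/2}\le1-\frac q2 ,$$

using the principal logarithm. For $|\zeta|\le1$ we have $|\operatorname{Im}\phi|\le\pi/(6h)$ and $\operatorname{Re}\phi\ge-(\ln2)/(3h)$, so $\phi(\zeta)\in\Omega$. Hence $\Phi=F\circ\phi$ is analytic near the closed unit disc and bounded by $1$ on it. Also $\Phi(\zeta_*)=F(0)$.

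Let $n=\lceil(4/q)\ln(2/(q\varepsilon))\rceil$ and $\zeta_i=-iq/(8n)$ for $0\le i\le n$. Let $\ell_i$ be the Lagrange basis polynomials for these nodes. Since $\phi(\zeta_i)\ge1$, the learner can compute

$$\hat I=\sum_{i=0}^n\ell_i(\zeta_*)\,Y(\phi(\zeta_i)).$$

Hermite's interpolation error formula on the unit circle gives

$$|\mathbb E\hat I-F(0)|\le\frac2q\left(\frac{1-3q/8}{1-q/8}\right)^{n+1}\le\frac2qe^{-qn/4}\le\varepsilon .$$

Since $|\zeta_*-\zeta_i|\le1$ for all $i$,

$$|\hat I|\le\sum_{i=0}^n\frac{(8n/q)^n}{i!\,(n-i)!}\le(16e/q)^n .$$

For $h\ge1$ and $\varepsilon\le1/2$, we have $n\le30he^{3h}\ln(1/\varepsilon)$ and $\ln(16e/q)\le7h$. Finally $210h^2e^{3h}\le e^{9h}$, so $|\hat I|\le\varepsilon^{-\exp(9h)}$. □

### Proof of Lemma 6

**Three Paths.** Every list of at most two paths is ordered. For three paths, scan in topological order the vertices that lie on at least two of them. Suppose $x$ is the first violation, so it lies on paths $1$ and $3$ only.

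The previously scanned vertex exists, because $u$ is scanned first. It lies on path $2$ and on at least one other path. Exchange the continuations of these two paths after that vertex. This preserves the union and the index sets at earlier scanned vertices, and it repairs $x$. Continuing proves (a) for $k\le3$.

**Face Potentials.** Embed a planar $G$ together with its return edge. For an integer function $\psi$ on the faces, put

$$\partial\psi(e)=\psi(\text{right face of }e)-\psi(\text{left face of }e).$$

This is a circulation. Suppose it is nonnegative and equals $j$ on the return edge. Since $G$ is acyclic, its restriction to $G$ is then a sum of $j$ paths.

Conversely, a path $y$ and the return edge form a simple closed curve. Let $\psi_y$ be the indicator of the faces on its right. Then $\partial\psi_y$ is the indicator of the edges of that curve.

**Part (a).** Let $\psi=\sum_{y\in Q}\psi_y$. For $i=1,\dots,k$, the circulation $\partial\mathbf 1[\psi\ge i]$ gives a path, and these paths have union $H_Q$. Path $i$ visits a vertex exactly when the faces around it include one with $\psi<i$ and one with $\psi\ge i$. These indices $i$ form an interval.

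**Part (b).** Let $\psi$ be the sum of the functions $\psi_y$ over a cover of exactly $2k$ paths, allowing repetitions. Then $\partial\psi\ge1$ on every edge. Let $\psi^{(i)}$ be $\psi$ clipped to $[2i-2,2i]$, and let $G_i$ be the support of $\partial\psi^{(i)}$ in $G$.

Each $G_i$ is a union of two paths, and $\sum_i\partial\psi^{(i)}=\partial\psi$ shows that they cover $G$. An edge lies in $G_i$ exactly when $\psi<2i$ on its left and $\psi>2i-2$ on its right.

Given a path $y$, define $\psi'$ to be $0$ where $\psi\le2i-2$, to be $1$ where $\psi\ge2i$, and to equal $\psi_y$ elsewhere. Both $\psi$ and $\psi_y$ are nondecreasing from left to right across every edge, so $\partial\psi'\ge0$. Its value on the return edge is $1$, so it gives a path. By the description of the edges of $G_i$, this path lies in $G_i$ and contains every edge of $y\cap G_i$. □
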